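# Ground State Selection by Infinitely Wide Neural Networks: The Minimum-Norm Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Hamiltonian has several ground states, the variational energy does not say which one a neural quantum state will converge to. We answer this question in the infinite width limit, where training is governed by the neural tangent kernel Θ. For ReLU networks and Hamiltonians with an inverse polynomial gap, we prove that the limit minimizes the expectation of Θ⁻¹ over the ground space, up to a factor polynomial in the number of spins. This expectation ranges over exponentially many orders of magnitude, so training can single out one ground state regardless of the random initialization and of the excited states. For smooth activations such as erf the rule is false, and the optimal bound is the square of the minimum. The selected state need not have simple signs. We give a nearest-neighbor chain on which the network learns a strictly positive ground state, keeps it for an exponentially long time, and then leaves it for one with zero average sign.

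## I. Introduction

Neural quantum states [1] approximate ground states by running gradient descent on the energy of a network's output. Kol-Namer and Goldstein [2] studied this procedure at infinite width, building on the Neural Tangent Kernel (NTK) [3] and its use for quantum states [4]. They argued that both initialization and training prefer simple sign structures, and measured this "sign bias" by ⟨g|Θ|g⟩, the NTK expectation in the ground state.

Their analysis assumes a unique ground state, so the bias affects only how fast the answer is reached. Degenerate ground spaces are common, however, in ordered magnets, frustrated magnets and constraint satisfaction problems. There the bias can affect the answer itself. Which ground state does the network return?

The closest earlier result that we know is numerical. Cortes et al. [5] observed that a restricted Boltzmann machine facing a near degeneracy converges to a superposition with positive and nearly uniform amplitudes. Lotrič, Parameswaran and Pandey [6] derive convergence laws for wide networks that represent the logarithm of the amplitude. Paul et al. [7] relate representability to exponential moments of the Walsh degree, which resemble the norm used below. We know of no earlier selection theorem for the variational energy.

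Selection theorems are familiar in supervised learning. Kernel regression returns the interpolant closest to the initial function [3], and logistic regression returns the maximum-margin direction [8]. Those losses are convex in the output, whereas the energy has a saddle at every intermediate excited state. Its gradient flow is a preconditioned eigensolver, and the rates in [9,10] for such solvers assume a sufficiently good starting vector. We need a bound from a random start, with a preconditioner whose condition number is exponentially large.

We prove such a bound and deduce that selection is governed by ⟨g|Θ⁻¹|g⟩. This quantity can rank ground states in the opposite order from both positivity and ⟨g|Θ|g⟩.

Sec. II sets up the dynamics and Sec. III describes the kernels. Sec. IV states the selection theorems. Sec. V applies them to a spin chain and to classical Hamiltonians, and Sec. VI discusses their scope. Proofs are given in the Appendix.

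## II. General framework and definitions

### II.A The dynamics

We use the model of [2]. The network outputs the real amplitude $\psi(\sigma)$ of each configuration $\sigma\in\{-1,1\}^N$, and $H$ is real and symmetric. The width is sent to infinity first. Training is then described by

$$
\frac{d\psi}{dt}=\frac{\Theta(E-H)\psi}{\langle\psi|\psi\rangle},\qquad E=\frac{\langle\psi|H|\psi\rangle}{\langle\psi|\psi\rangle},\qquad \psi_0\sim\mathcal N(0,K),\tag{1}
$$

where $K$ is the Conjugate Kernel (CK).

Set $u=\Theta^{-1/2}\psi$ and $ds=dt/|\psi|^2$, and let primes denote derivatives in $s$. Eq. (1) becomes

$$
u'=M(E)u,\qquad M(E)=E\Theta-A,\qquad A=\Theta^{1/2}H\Theta^{1/2}.\tag{2}
$$

Since $u\cdot M(E)u=0$, the quantity $|u|^2=\langle\psi|\Theta^{-1}|\psi\rangle$ is conserved, as noted in [2]. In particular $s\to\infty$ exactly when $t\to\infty$. Differentiating the energy gives

$$
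E'=-2p,\qquad p=|u'|^2/|\psi|^2.\tag{3}
$$

Eq. (2) is homogeneous in $u$, so we may take $|u|=1$ when working in the time $s$. We may also multiply both kernels by a common constant.

### II.B Ground spaces

We shift and scale $H$ so that its ground energy is $0$ and $\|H\|=1$. Its ground space is $\mathcal G$, with projector $P_{\mathcal G}$, and its smallest positive eigenvalue is $\Delta$. We assume throughout that $\dim\mathcal G\le 2^{N-1}$. We do not assume locality.

**Definition.** The *kernel norm* of a state, and its minimum over the ground space, are

$$
R(\psi)=\|\Theta\|\,\frac{\langle\psi|\Theta^{-1}|\psi\rangle}{\langle\psi|\psi\rangle}\ \ge 1,\qquad R_*=\min_{g\in\mathcal G\setminus\{0\}}R(g).
$$

Up to the prefactor, $R$ is the squared reproducing kernel Hilbert space norm of the normalized state.

Positive constants $c,C$ may change from line to line and may depend on the architecture. In Sec. IV they do not depend on $N$ or $H$. "With high probability" means with probability tending to one as $N\to\infty$, uniformly in $H$.

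## III. Kernel Properties

The kernels of a fully connected network are power series in the overlap of two configurations [11]:

$$
\Theta_{\sigma\sigma'}=\sum_{j\ge0}a_j\Big(\frac{\sigma\cdot\sigma'}N\Big)^j,\qquad K_{\sigma\sigma'}=\sum_{j\ge0}b_j\Big(\frac{\sigma\cdot\sigma'}N\Big)^j.
$$

The coefficients are summable and independent of $N$. We assume that for some $q\in(0,1]$,

$$
(j+2)^{-C}q^j\le b_j\le a_j\le (j+2)^Cq^j.\tag{4}
$$

The middle inequality holds because the NTK contains the CK as its last-layer term. We call the kernels *rough* if $q=1$ and *smooth* if $q<1$.

1. ReLU networks of any fixed depth with positive bias variance are rough. The first layer gives a shifted arc-cosine kernel [12], with $b_j\asymp j^{-5/2}$. Each further layer composes it with a series having nonnegative coefficients and a positive linear term, which preserves the lower bound.
2. A network with one hidden erf layer and positive bias variance is smooth. Its CK is a shifted arcsine [13], and $b_j\asymp j^{-3/2}q^j$, $a_j\asymp j^{-1/2}q^j$ with $q<1$.

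Both kernels are diagonal in the basis of products of $|+\rangle$ and $|-\rangle$. The eigenvalues $\Theta_k$ and $K_k$ depend only on the number $k$ of minus signs, which we call the *level*. Let $h(x)=-x\log x-(1-x)\log(1-x)$.

**Lemma 1.** *For large $N$:*

*(1) $e^{-CN}\preceq K\preceq\Theta\preceq N^CK$. For rough kernels, $K\succeq N^{-C}$.*

*(2) Uniformly in $k$, $\Theta_k/\|\Theta\|=e^{-NI(k/N)+o(N)}$, where $I$ is continuous and $I(0)=0$. For rough kernels $I(x)=h(\min(x,1/2))$. For smooth kernels $I$ is strictly increasing on $[0,1]$.*

For these kernels, this replaces the faster decay quoted in Sec. III of [2]. Almost all basis states lie near level $N/2$. A rough kernel has no directions exponentially slower than these, while a smooth kernel does.

## IV. Main Results

### IV.A The mechanism

One case can be solved exactly.

**Proposition 1.** *If $\Theta\mathcal G=\mathcal G$, then almost surely $\psi_\infty=e^{\tau\Theta}P_{\mathcal G}\psi_0$, where $\tau$ is the unique number for which $\langle\psi_\infty|\Theta^{-1}|\psi_\infty\rangle=\langle\psi_0|\Theta^{-1}|\psi_0\rangle$.*

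The conserved quantity is initially spread over all $2^N$ directions and must end up inside $\mathcal G$. Training therefore amplifies the ground space components, and those with small $R$ grow fastest.

In general $\Theta$ couples $\mathcal G$ to excited states. These can feed a ground state directly, and approximate ground states can be amplified before exact ones. Controlling this requires a bound on the whole trajectory.

### IV.B Convergence

Let $\lambda(E)$ be the largest eigenvalue of $M(E)$.

**Proposition 2.** *There are absolute constants $C,\kappa_0$ with the following property. Let $0\preceq H\preceq1$ and $0\prec K\preceq\Theta$ be any real symmetric $d\times d$ matrices. Let $\kappa\ge\max(\kappa_0,d,\|\Theta\|\|K^{-1}\|)$ and $\Gamma=(\log\kappa)^C$. With probability at least $1-1/\kappa$, for all $0<s\le\kappa/\|\Theta\|$ we have $\lambda(E(s))\le\Gamma/s$. Equivalently,*

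$$
E(s)\le\min_{|v|=1}\Big[\langle v|H|v\rangle+\frac\Gamma s\langle v|\Theta^{-1}|v\rangle\Big].\tag{5}
$$

For a general loss, a chain of saddles can delay gradient descent exponentially [14]. Here all the saddles together cost only the factor $\Gamma$, which is polynomial in $N$. One consequence is that Eq. (1) almost surely converges to a ground state $\psi_\infty$.

### IV.C Rough kernels

Our main result identifies this state.

**Theorem 1.** *For rough kernels, with high probability,*

$$
R(\psi_\infty)\le N^C\Delta^{-2}R_*.
$$

The values of $R$ range from $1$ to about $2^N$, so for an inverse polynomial gap the theorem determines the exponential growth rate of $R(\psi_\infty)$ exactly. The proof uses only Lemma 1(1) and $\operatorname{Tr}\Theta\le N^C2^N$. It applies to any architecture with those properties.

**Corollary 1.** *For rough kernels, let $R_1\le R_2\le\cdots$ be the eigenvalues of $\|\Theta\|P_{\mathcal G}\Theta^{-1}P_{\mathcal G}$ on $\mathcal G$, and let $g_1$ be a unit eigenvector for $R_1=R_*$. With high probability,*

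$$
\frac{\langle g_1|\psi_\infty\rangle^2}{\langle\psi_\infty|\psi_\infty\rangle}\ge1-N^C\Delta^{-2}\frac{R_1}{R_2}.
$$

The state $g_1$ depends only on the kernel and the subspace $\mathcal G$. When the gap is inverse polynomial and $R_2/R_1$ is superpolynomial, independent runs return the same state. So do different gapped Hamiltonians with the same ground space.

### IV.D Smooth kernels

Without roughness the exponent of $R_*$ doubles.

**Theorem 2.** *(1) For all kernels satisfying Eq. (4), with high probability,*

$$
R(\psi_\infty)\le\big(N+\log(1/\Delta)\big)^CR_*^2.
$$

*(2) For every smooth pair of kernels and all large $N$, there is a Hamiltonian with $\Delta=1$ and $R_*\ge e^{cN}$ for which $R(\psi_\infty)\ge cR_*^2$ with probability at least $1/3$.*

In part (2), the conserved quantity first collects in an approximate ground state of very small norm. That state then rotates into an exact ground state of large norm before the minimizer has time to grow. The example uses the very slow directions that a rough kernel lacks. Its Hamiltonian is not local.

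## V. Selection and the Sign Bias

### V.A Leaving a positive ground state

Let $N$ be divisible by four and define

$$
g_a=\Big(\frac{2|+\rangle+|-\rangle}{\sqrt5}\Big)^{\otimes N}=\Big(\frac{3|0\rangle+|1\rangle}{\sqrt{10}}\Big)^{\otimes N},\qquad g_b=|{+}{+}{+}{-}\rangle^{\otimes N/4}.
$$

Every amplitude of $g_a$ is positive. The sign of $g_b$ is the parity of $N/4$ spins, and averages to zero. Let $\Pi_{i,i+1}$ project onto the span of the restrictions of these two product states to sites $i,i+1$, and take

$$
H\propto\sum_{i=1}^{N-1}(1-\Pi_{i,i+1}).
$$

**Proposition 3.** *This chain has $\mathcal G=\operatorname{span}(g_a,g_b)$. For rough kernels, the following hold with high probability.*

*(1) On an interval of training time $t$ of length at least $1.7^N$, the state has fidelity at least $1-e^{-cN}$ with $g_a$.*

*(2) The limit $\psi_\infty$ has fidelity at least $1-e^{-cN}$ with $g_b$.*

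*(3) Imaginary time evolution from the same $\psi_0$ ends with fidelity at least $1-e^{-cN}$ with $g_a$.*

The metric $\langle g|\Theta|g\rangle$ of [2] is exponentially larger for $g_a$ than for $g_b$. It is an arithmetic mean of kernel eigenvalues, dominated by the rare low levels of $g_a$. Selection follows the harmonic mean $1/R$, which is dominated by its rare high levels.

In this model, stochastic reconfiguration without a diagonal shift is imaginary time evolution [2]. The two optimizers thus return macroscopically different ground states from the same initial network.

### V.B Classical Hamiltonians

Suppose $H$ is diagonal, and let $S$ be its set of minimizing configurations. Imaginary time evolution restricts $\psi_0$ to $S$, which gives every solution the same expected unnormalized weight. Gradient descent prefers solutions that have many neighbors in $S$.

**Proposition 4.** *Let the kernels be rough and let $1/\Delta$ be polynomially bounded. Suppose $S$ contains a subcube of dimension $fN$, for a fixed $f\in(0,1)$. With high probability, a configuration sampled from $|\psi_\infty|^2$ has on average at least $fN/2$ single-spin flips that stay in $S$.*

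This holds even if all but an exponentially small fraction of the solutions are isolated. A similar preference for flippable spins is known for a weak transverse field, as order by disorder [15] and as unfair sampling in quantum annealing [16]. Here it arises without any field in the Hamiltonian.

## VI. Conclusions and Future Outlook

In the NTK limit, normalizing the energy turns a bias in learning speeds into a rule for choosing among ground states. ReLU networks minimize the kernel norm up to a polynomial factor. For smooth activations the sharp general bound is the square of the minimum. Agreement between independent runs is therefore no evidence that a ground state is unique, and a long plateau at nearly zero energy does not show that the state has stopped changing.

These results concern exact gradient flow at infinite width, with the network representing the amplitude itself. Training in this model can take exponentially long [6], and we make no claim about finite width, sampling noise or networks that output $\log\psi$. We have not optimized the powers of $N$ and $\Delta$ in Theorem 1. We also leave open whether the quadratic loss in Theorem 2 occurs for local Hamiltonians.

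## Appendix

### App. A Proofs for Sec. III

*Proof of Lemma 1.* Let $Z_j$ be the matrix with entries $(\sigma\cdot\sigma'/N)^j$. Its eigenvalue on level $k$ is $2^NP_j(k)$, where $P_j(k)$ is the probability that $j$ uniformly random flips produce a given set of $k$ flipped spins. Counting parities gives

$$
\sum_jP_j(k)\,t^j/j!=\sinh^k(t/N)\cosh^{N-k}(t/N).
$$

Since $\cosh^2=1+\sinh^2$, we have $\Theta_{k+2}\le\Theta_k$, as in [11]. Also $a_02^N\le\|\Theta\|\le\operatorname{Tr}\Theta\le C2^N$.

(1) The bound $P_k(k)=k!/N^k\ge e^{-N}$ gives $K\succeq e^{-CN}$. If $q<1$, the terms of $\Theta$ with $j\ge N^2$ have total norm below the smallest eigenvalue of $K$. The other terms satisfy $a_j\le N^Cb_j$. Hence $\Theta\preceq N^CK$.

If $q=1$, note that for $j\ge N^2$ we have $Z_j=1+(-1)^jX_1\cdots X_N+O(e^{-N})$ in norm, since all other entries are at most $e^{-2N}$ in absolute value. The terms $j=N^2,N^2+1$ give $K\succeq N^{-C}$. The terms of $\Theta$ with $j\ge N^2$ have total norm $O(1)$, so again $\Theta\preceq N^CK$.

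(2) For $q<1$,

$$
\sum_jq^jP_j(k)=\int_0^\infty e^{-t}\sinh^k(qt/N)\cosh^{N-k}(qt/N)\,dt.
$$

By Laplace's method this is $e^{-NI_q(k/N)+o(N)}$, with

$$
I_q(x)=\inf_{y>0}\big[y/q-x\log\sinh y-(1-x)\log\cosh y\big].
$$

This function is finite, concave and upper semicontinuous in $(x,1/q)\in[0,1]\times[1,\infty)$, hence continuous. The integral decreases in $k$, so the estimate is uniform. For $q<1$ and $x>0$ the infimum is attained, and $\sinh y<\cosh y$ shows that $I_q$ is strictly increasing. Substituting $(1-e^{-2y})/2$ for the variable gives $I_1(x)=h(\min(x,1/2))$.

Comparison with geometric coefficients of ratio slightly below $q$ now gives the lower bound on $\Theta_k$. For $q<1$, a ratio slightly above $q$ gives the upper bound. For $q=1$ the upper bound follows from $\binom Nk\Theta_k\le\operatorname{Tr}\Theta$ and $\Theta_{k+2}\le\Theta_k$. ∎

### App. B Proof of Proposition 2

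We first show that a trajectory violating the bound is very sensitive to its initial condition. We then show that few points on a curve of initial conditions can be so sensitive. The first step adapts logarithmic convexity [17], and the second uses Yomdin's reparametrization method [18].

Normalize $\|\Theta\|=1$ and $|u|=1$, so that $\Theta\succeq1/\kappa$. Write $\Phi_s$ for the flow of Eq. (2). Its linearization is

$$
J\xi=M\xi-2\,\Theta u\,(u'\cdot\xi)/|\psi|^2.\tag{6}
$$

In this appendix constants are absolute and $\kappa$ is large.

**Lemma 2.** *If $\lambda=\lambda(E(s))>0$, then $\|D\Phi_s\|\ge\lambda e^{s\lambda/2}$.*

*Proof.* Start from a unit top eigenvector $v$ of $M(E(s))$ and solve the adjoint equation backward, so that $w(0)=D\Phi_s^Tv$. With dots for derivatives in reversed time,

$$
\dot w=Mw+F,\qquad F=-2u'(w\cdot\Theta u)/|\psi|^2,\qquad \dot M=2p\Theta.
$$

Cauchy–Schwarz gives $|F|^2\le4p\,w\cdot\Theta w$. Put $\nu=w\cdot Mw/|w|^2$ and $\phi=F\cdot w/|w|^2$. Then

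$$
\dot\nu|w|^2=2|(M-\nu)w|^2+2F\cdot(M-\nu)w+2p\,w\cdot\Theta w\ge2\,|(M-\nu)w+F/2|^2.
$$

Since $(M-\nu)w\perp w$, this implies $\dot\nu\ge\phi^2/2$. Thus $\nu\ge\lambda$ throughout, and

$$
(\log|w|)^{\displaystyle\cdot}=\nu+\phi\ge\frac\nu2-\frac{\phi^2}{2\nu}\ge\frac\lambda2-\frac{\dot\nu}\nu.
$$

Integrate and use $\nu\le1$. ∎

#### Energy shells

The function $\lambda$ is increasing and 1-Lipschitz. To each $E\in[0,1]$ with $\lambda(E)>1/\kappa$ assign two integer powers of two. The first is the one with $2\lambda(E)\le\mu<4\lambda(E)$. The second is the largest $\delta\le1$ with $\lambda(E+\delta)\le\mu$. Then $\delta\ge\mu/2>1/\kappa$.

A *shell* is the set of energies with given $(\mu,\delta)$. It is an interval of length at most $\delta$, and there are $O(\log^2\kappa)$ shells. At every time after the trajectory enters a shell,

$$
M(E)+\delta\Theta\preceq\mu.\tag{7}
$$

Put $\chi=|\psi'|/|\psi|$. Using $u''=Mu'-2p\Theta u$ and Eq. (7), we get

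$$
p'=\frac{2u'\cdot Mu'-6p\,\psi\cdot\psi'}{|\psi|^2}\le2\mu p-2\delta\chi^2+6p\chi\le2\mu p-\delta\chi^2+\frac{9p^2}\delta.\tag{8}
$$

Fix

$$
L=\lceil\log^2\kappa\rceil,\qquad r=e^{-4L},\qquad T=20L^2,\qquad\eta=T^{-6}.
$$

Set $s_0=0$ and $s_{j+1}=s_j+L/\mu$, where $(\mu,\delta)$ is the shell of $E(s_j)$. Continue as long as $\lambda_j:=\lambda(E(s_j))>1/\kappa$. Call step $j$ *calm* if $p\le\eta\mu\delta$ on all of $[s_j,s_j+T/\mu]$.

**Lemma 3.** *Every trajectory has at most $W=L^C$ steps that are not calm.*

*Proof.* Consider such a step, other than the first step in its shell. Choose $s\in[s_j,s_j+T/\mu]$ with $p(s)>\eta\mu\delta$. On $[s-1/\mu,s]$, either $\int p\ge\delta$, or Eq. (8) gives $p\ge e^{-11}p(s)$ throughout. In both cases the energy drops by at least $c\eta\delta$ on $[s_j-1/\mu,s_j+T/\mu]$.

Take every $(T+1)$-th such step in the shell. The corresponding intervals are disjoint, and during all but the last the energy stays in the shell. So the shell contains $O(T/\eta)$ steps that are not calm. Sum over shells. ∎

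**Lemma 4.** *Let $u$ be a real unit vector with energy in the shell $(\mu,\delta)$. Then $\Phi_{L/\mu}$ extends holomorphically to the complex ball of radius $r$ about $u$, and maps it within distance $e^{-L}$ of $\Phi_{L/\mu}(u)$.*

*Proof.* Extend the numerator and denominator of $E$ bilinearly. Within distance $1/(4\sqrt\kappa)$ of a real unit vector, $\psi$ changes by at most $|\psi|/4$, so the vector field is holomorphic and bounded by $C$. By Cauchy's estimate its remainder after linearization is at most $C\kappa|\xi|^2$ for small displacements $\xi$. This is at most $\mu|\xi|$ when $|\xi|\le e^{-L}$.

Let $\delta(s)=\delta+E(0)-E(s)\le2$. Then $M+\delta(s)\Theta\preceq\mu$, and Eq. (6) gives

$$
2\operatorname{Re}\,\xi^\dagger J\xi\le2\mu|\xi|^2-2\delta(s)|\Theta^{1/2}\xi|^2+4\sqrt p\,|\xi||\Theta^{1/2}\xi|\le\Big(2\mu+\frac{\delta'(s)}{\delta(s)}\Big)|\xi|^2.
$$

As long as $|\xi|\le e^{-L}$, it follows that $|\xi(s)|\le\sqrt{2\kappa}\,e^{2\mu s}r$. This stays below $e^{-L}$ up to time $L/\mu$. ∎

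**Lemma 5.** *Suppose two real unit trajectories begin a calm step in the same shell, at distance at most $r$. Then they end the step at distance at most $2r$.*

*Proof.* Let the step start at time $0$, and write $\xi=u-\tilde u$ and $M_0=M(E(0))$. We work on $[0,T/\mu]$.

Integrating Eq. (8) gives $\int\chi^2\le4T\eta\mu$, so $\int\chi\le2T\sqrt\eta$. The same holds for $\tilde u$. Hence $\psi$ and $\tilde\psi$ both stay within $|\psi(0)|/10$ of $\psi(0)$. Both energies stay within $3T\eta\delta$ of $E(0)$, since they initially differ by $O(r\sqrt\kappa)$. We have the exact identities

$$
\xi'=M_0\xi+(E-E(0))\Theta\xi+(E-\tilde E)\Theta\tilde u,\qquad (E-\tilde E)\,\psi\cdot\tilde\psi=-\xi\cdot(u'+\tilde u').
$$

Consequently $\xi'=M_0\xi+\Theta^{1/2}f$, where

$$
|f|^2/\delta\le C\eta\big(\delta|\Theta^{1/2}\xi|^2+\mu|\xi|^2\big).
$$

By Eq. (7), every solution of $\zeta'=M_0\zeta+\Theta^{1/2}f$ satisfies

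$$
(|\zeta|^2)'\le2\mu|\zeta|^2-\delta|\Theta^{1/2}\zeta|^2+|f|^2/\delta.
$$

Apply this on $[s,s+2/\mu]$. The choice $\zeta=\xi$ gives $\int|f|^2/\delta\le C\eta|\xi(s)|^2$. Taking for $\zeta$ the difference between $\xi$ and the unforced solution then gives

$$
|\xi(s+\tau)-e^{\tau M_0}\xi(s)|\le C\sqrt\eta\,|\xi(s)|\qquad(0\le\tau\le2/\mu).
$$

Put $n_k=|\xi(k/\mu)|$ and $\omega_k=n_{k+1}/n_k$. The symmetric matrix $U=e^{M_0/\mu}$ satisfies $|U\xi|^2\le|\xi||U^2\xi|$. Therefore $\omega_{k+1}\ge\omega_k-C\sqrt\eta$ whenever $\omega_k\ge1$.

Suppose $n_L>2r$, and let $k<L$ be the first index with $n_{k+1}>2^{(k+1)/L}r$. Then $\omega_k>2^{1/L}$. Since $T\sqrt\eta=T^{-2}$, all later ratios up to index $T-1$ exceed $1+1/(2L)$. Thus $n_T\ge r(1+1/(2L))^{T-L}>2$, which is impossible for two unit vectors. ∎

#### Covering a curve of initial conditions

The unnormalized initial vector has covariance $\Sigma=\Theta^{-1/2}K\Theta^{-1/2}$, with $1/\kappa\preceq\Sigma\preceq1$. Generate it as

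$$
u_0(x)=g\cos x+\tilde g\sin x,
$$

where $g,\tilde g\sim\mathcal N(0,\Sigma)$ and $x$ is uniform on $[0,1]$, all independent. Then $u_0$ and $\partial_xu_0$ are independent $\mathcal N(0,\Sigma)$ vectors. Put $Z^2=|g|^2+|\tilde g|^2$.

Fix $g,\tilde g$. An *itinerary* of length $n$ records the shell of each of the first $n$ steps and whether that step is calm. It determines $s_1,\dots,s_n$. Shells are visited in order, so there are at most $4^ne^{CL}$ itineraries. Fix one, and let $\mathcal X$ be the set of $x$ that follow it and satisfy $|u_0(x)|\ge\kappa^{-3}Z$. Define

$$
v_j(z)=\Phi_{s_j}\Big(u_0(z)\big/\sqrt{u_0(z)\cdot u_0(z)}\Big).
$$

A *chart at stage $j$* is an interval $[x-\rho,x+\rho]$ with $x\in\mathcal X$ such that $v_j$ is holomorphic on $|z-x|<4\rho$ and satisfies $|v_j(z)-v_j(x)|\le r$ there.

**Lemma 6.** *The set $\mathcal X$ is covered by at most $e^{5L(W+1)}(CL^3)^n$ charts at stage $n$.*

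*Proof.* At stage $0$ we can take $\rho=cr\kappa^{-3}$, so $e^{5L}$ charts suffice. Consider a chart at stage $j$. By Lemma 4, $f(z)=v_{j+1}(z)-v_{j+1}(x)$ is holomorphic and bounded by $e^{-L}$ on its disc.

If step $j$ is not calm, Schwarz's lemma gives a new chart of radius $r\rho/2$ about each point of $\mathcal X$ in the old chart. At most $e^{5L}$ of these cover those points.

If step $j$ is calm, Lemma 5 gives $|f|\le2r$ at each point of $\mathcal X$ in the old chart. The Taylor polynomial $P$ of $f$ of degree $m=\lceil\log_2(1/r)\rceil$ approximates $f$ within $r$ on $|z-x|\le2\rho$. On the real axis $|P|^2$ is a polynomial of degree at most $2m$. Hence the part of the chart where $|P|\le4r$ consists of $O(m)$ intervals. They contain our points, and those that meet $\mathcal X$ have positive length.

On such an interval, of length $\ell$, Markov's polynomial inequality gives $|P^{(k)}|\le4r(2m^2/\ell)^k$. We apply it to each scalar projection of $P$, so the dimension does not enter. It follows that $|f|\le12r$ within complex distance $\ell/(2m^2)$ of the interval. Schwarz's lemma now gives charts of radius $\ell/(200m^2)$. In total $O(m^3)=O(L^3)$ new charts suffice.

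Lemma 3 completes the count. ∎

*Proof of Proposition 2.* Take $b=C\log L$ and $n_0=L^C$ with large constants. We first show that with probability at least $1-1/\kappa$,

$$
s_n\lambda_n\le b(n+n_0)\quad\text{whenever }\lambda_n>1/\kappa.\tag{9}
$$

If this fails, take the first such $n$, and let $w$ be a unit top right singular vector of $D\Phi_{s_n}$. Both depend only on $u_0$. We have $\Pr(Z^2>20\kappa^2)\le1/(10\kappa)$, and each unit projection of $\mathcal N(0,\Sigma)$ has variance at least $1/\kappa$. So, outside an event of probability $1/(2\kappa)$, both $|u_0|$ and $|w\cdot\partial_xu_0|$ are at least $\kappa^{-3}Z$. Lemma 2 and the homogeneity relation $D\Phi_s(u)u=\Phi_s(u)$ then give

$$
|\partial_zv_n(x)|\ge Y_n:=\kappa^{-4}e^{b(n+n_0)/2}-1.
$$

By Cauchy's estimate, a chart containing such a point has $\rho\le1/Y_n$. For fixed $g,\tilde g$, these points therefore have measure at most

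$$
\sum_n4^ne^{CL}\,e^{5L(W+1)}(CL^3)^n\,\frac2{Y_n}\le\frac1{2\kappa}.
$$

This proves Eq. (9).

Now put $\gamma=L/(4b)\ge\log\kappa$. Since $\mu<4\lambda_j$ at step $j$, Eq. (9) gives, for $j\ge1$,

$$
\frac{s_{j+1}}{s_j}\ge1+\frac\gamma{j+n_0}\ge\Big(\frac{j+1+n_0+\gamma}{j+n_0+\gamma}\Big)^\gamma.
$$

As $s_1\ge1$, the condition $s_n\le\kappa$ forces $n+n_0\le e(1+n_0+\gamma)$.

Let $s\le\kappa$. If $\lambda(E(s))\le1/\kappa$, there is nothing to prove. Otherwise $s\in[s_n,s_{n+1})$ for some $n$, and

$$
s\lambda(E(s))\le s_{n+1}\lambda_n\le b(n+n_0)+L/2\le(\log\kappa)^C.\qquad∎
$$

### App. C Remaining proofs for Sec. IV

From now on, $\lesssim$ and $\gtrsim$ hide factors $N^C$, and $\theta$ is the smallest eigenvalue of $\Theta$. By Lemma 1, $N^{-C}\preceq\Sigma\preceq1$. Except when estimating the Gaussian vector $u_0$, we take $|u|=1$, so that $R(\psi)=\|\Theta\|/|\psi|^2$.

#### Convergence and a common identity

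Since $\Delta H\preceq H^2\preceq H$, we have $\theta E(\Delta-E)\le p\le\|\Theta\|E$. Thus

$$
E'\le-\theta\Delta E\qquad\text{once }E\le\Delta/2.\tag{10}
$$

Letting $\kappa\to\infty$ in Eq. (5) shows that $E\to0$ almost surely. Then $E$ and $|u'|$ decay exponentially, so $u$ converges to some $u_\infty\in\ker A$.

Write $g(s)=P_{\mathcal G}\psi(s)$. Since $u_\infty\cdot u'=E\langle\psi_\infty|g\rangle$, for every $s_0$ we have

$$
\tfrac12\operatorname{dist}(u(s_0),\ker A)^2\le\tfrac12|u_\infty-u(s_0)|^2=\int_{s_0}^\infty u_\infty\cdot u'\,ds\le|\psi_\infty|\int_{s_0}^\infty E|g|\,ds.\tag{11}
$$

*Proof of Proposition 1.* Here $P_{\mathcal G}$ commutes with $\Theta$, so $g'=E\Theta g$. Take $\tau=\int_0^\infty E\,ds$. The conserved quantity, evaluated on $e^{\tau\Theta}g(0)$, is strictly increasing in $\tau$ and so determines it. ∎

*Proof of Theorem 1.* Use the normalization of Sec. III, in which $\theta\gtrsim1$. Put $\beta=\|\Theta\|/R_*$. We must show that $|\psi_\infty|^2\gtrsim\Delta^2\beta$.

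*Step 1: $u$ stays away from $\ker A$ for an inverse polynomial time.* Let $Q$ project onto the eigenvalues of $\Theta$ that are at most $D=4\operatorname{Tr}\Theta/2^N\lesssim1$. Its rank is at least $\frac34 2^N$. Hence $V=\operatorname{ran}Q\cap(\ker A)^\perp$ has dimension at least $2^{N-2}$.

Let $v$ be the projection of $u_0$ onto $V$. Then $|\Theta v|\le D|v|$, and

$$
\mathbb E|Av|^2\le\operatorname{Tr}(AQA)\le D\operatorname{Tr}(\Theta^{1/2}H^2\Theta^{1/2})\le D\operatorname{Tr}\Theta.
$$

With high probability, therefore, $|v|^2\gtrsim2^N$, while $|u_0|^2\lesssim2^N$ and $|Av|^2\lesssim2^N$. The unit vector $\hat v=v/|v|$ then satisfies $\hat v\cdot u(0)\gtrsim1$ and $|\hat v\cdot u'|\le|M(E)\hat v|\lesssim1$. Since $\hat v\perp\ker A$, there is a deterministic $s_0=N^{-C}$ at which the left side of Eq. (11) is $\gtrsim1$.

*Step 2: the energy is already small at $s_0$.* Put $E_0=E(s_0)$. Proposition 2 with $\kappa=e^{CN}$ gives $\lambda(E_0)\lesssim1$ and $E_0\lesssim1/\beta$. If $E_0>\Delta/2$, then $|\psi_\infty|^2\ge\theta\gtrsim\Delta\beta$ and we are done. Otherwise Eq. (10) holds from $s_0$ on.

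*Step 3: the remaining motion is bounded.* For $s\ge s_0$,

$$
(E_0-E)|\psi|^2=u\cdot M(E_0)u\le\lambda(E_0)\le N^C.
$$

Together with Eq. (3) and $|\psi|^2\le\|\Theta\|$, this gives

$$
\int_{s_0}^\infty|u'|^2ds\le\frac12\int_0^1\min\big(\|\Theta\|,N^C/x\big)\,dx\lesssim1.\tag{12}
$$

*Step 4: the integral in Eq. (11).* The gap gives $|\psi-g|^2\le(E/\Delta)|\psi|^2\le(2E/\Delta)|g|^2$. Hence

$$
E|g|^2=(\Theta^{-1/2}g)\cdot u'\le|u'|\Big(1+\sqrt{\frac{2E}{\theta\Delta}}\,|g|\Big).
$$

Considering separately whether the second term in the bracket is below or above one, we obtain

$$
E|g|\le\sqrt{\theta\Delta E}+3\sqrt{\frac E{\theta\Delta}}\,|u'|.
$$

Integrate using Eqs. (10) and (12) and Cauchy–Schwarz. The result is

$$
\int_{s_0}^\infty E|g|\,ds\lesssim\frac{\sqrt{E_0}}\Delta\lesssim\frac1{\Delta\sqrt\beta}.
$$

By Step 1 and Eq. (11), $|\psi_\infty|\gtrsim\Delta\sqrt\beta$. ∎

*Proof of Corollary 1.* A ground state of fidelity $F$ with $g_1$ has kernel norm at least $(1-F)R_2$. ∎

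*Proof of Theorem 2(1).* Normalize $\|\Theta\|=1$, so that $R_*\le1/\theta\le e^{CN}$. Apply Proposition 2 with $\kappa=e^{C'N}/\Delta^2$ and $C'$ large. It gives $E(s)\le\min(1,\Gamma R_*/s)$ for $s\le\kappa$, and in particular $E(\kappa)\le\Delta/2$. Using Eq. (10) afterward,

$$
\int_0^\infty E\,ds\le\Gamma R_*(2+\log\kappa).
$$

Since $\dim\ker A\le2^{N-1}$, with high probability $\operatorname{dist}(u(0),\ker A)\gtrsim1$. Now use Eq. (11) with $s_0=0$ and $|g|\le1$. ∎

*Proof of Theorem 2(2).* Normalize $\|\Theta\|=1$. Let $e_+$ be a unit top eigenvector of $\Theta$, and let $e_-=|-\rangle^{\otimes N}$. Let $\bar\theta$ be the smallest eigenvalue on levels up to $3N/4$. By Lemma 1, $\Theta_N\le e^{-c_0N}\bar\theta$ for some $c_0\in(0,1/10)$. Choose $k=\lfloor xN\rfloor$, with $x>0$ so small that the exponentially large number $\rho=1/\Theta_k$ is at most $e^{c_0N/3}$.

Call *passive* one basis vector of level $k$ and all basis vectors with levels strictly between $3N/4$ and $N$. Let $\mathcal G$ be spanned by these and by $e_++\rho\sqrt{\Theta_N}\,e_-$. Set $H=1-P_{\mathcal G}$.

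Let $y$ and $z$ be the coordinates of $u$ along the unit vectors proportional to $e_++\rho e_-$ and $\rho e_+-e_-$. Eq. (2) gives

$$
y'=E(B_{11}y+B_{12}z),\qquad z'=E(B_{12}y+B_{22}z)-\alpha z,
$$

with $0<\alpha\le2\rho^2\Theta_N$ and

$$
B_{11}=\frac{1+\rho^2\Theta_N}{1+\rho^2}\asymp\rho^{-2},\qquad B_{12}=\frac{\rho(1-\Theta_N)}{1+\rho^2}\asymp\rho^{-1},\qquad B_{22}=\frac{\rho^2+\Theta_N}{1+\rho^2}\ge\frac12.
$$

Put $\tau(s)=\int_0^sE$. A passive coordinate of level $i$ is multiplied by $e^{\Theta_i\tau(s)}$, with $\Theta_i\le1/\rho$. Each remaining coordinate is multiplied by $e^{-\Theta_i(s-\tau(s))}$, with $\Theta_i\ge\bar\theta$. Also $R_*=1/\max(\Theta_k,B_{11})=\rho$.

Before normalization, $y$ and $z$ are Gaussians with exponentially small correlation. The passive vectors make up a fraction $O(e^{-N/8})$ of the basis. So with probability at least $1/3$, after a global change of sign if needed, $y(0),z(0)\ge2^{-N}$ and the passive part of $u(0)$ has squared norm at most $1/\rho$. On this event $y$ and $z$ stay positive, and $y$ increases.

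Let $s_1=N^2/\bar\theta$, so that $\alpha s_1\le1$. From $1\ge z(s_1)\ge2^{-N}e^{\tau(s_1)/2-1}$ we get $\tau(s_1)\le2N$. The remaining coordinates therefore have total squared norm at most $e^{-N^2}$ for $s\ge s_1$. Since $|u|$ is conserved and the passive part only grows,

$$
z^2\ge y_\infty^2-y^2-e^{-N^2}\ge y_\infty^2-y^2-y^2/\rho^2.
$$

Thus $y'\ge(cE/\rho)(z+y/\rho)\ge(cE/\rho)\sqrt{y_\infty^2-y^2}$, and integration gives $\tau(\infty)\le C\rho$. Every passive coordinate grows by at most a constant factor. Hence $|\psi_\infty|^2\le B_{11}+C\rho^{-2}$, and so $R(\psi_\infty)\ge c\rho^2$. ∎

### App. D Proofs for Sec. V

*Proof of Proposition 3.* At each site, the factors of $g_a$ and $g_b$ form a basis. In the resulting product basis, a zero-energy state can contain only strings whose neighboring labels agree. This identifies $\mathcal G$.

We bound the gap by the usual overlapping-interval argument; see [19] for stronger bounds. Let $\Pi_I$ be the ground space projector of an interval $I$. It differs from the sum of the two product-state projectors by $O((2/\sqrt5)^{|I|})$. If $I$ and $I'$ overlap in a large constant number of sites, then $\|\Pi_I\Pi_{I'}-\Pi_{I\cup I'}\|\le1/2$, and so

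$$
(1-\Pi_I)+(1-\Pi_{I'})\succeq\tfrac12(1-\Pi_{I\cup I'}).
$$

Each bond is counted at most twice, so nearly doubling the length costs at most a factor of four in the gap. Thus $\Delta\ge N^{-C}$.

Normalize $\|\Theta\|=1$. The state $g_b$ is an eigenvector of level $N/4$, and $e^{h(1/4)}=1.7547\ldots$. The level of $g_a$ is binomial with mean $N/5$.

(2) By Lemma 1, $R(g_b)\le1.76^N$. Keeping only the level nearest $N/3$ gives

$$
R(g_a)\ge\exp\Big(N\big[2h(\tfrac13)+\tfrac13\log\tfrac15+\tfrac23\log\tfrac45\big]-o(N)\Big)=1.8^{N-o(N)}.
$$

Since $g_b\in\mathcal G$ is an eigenvector of $\Theta$, it is the vector $g_1$ of Corollary 1, and $R_2\ge R(g_a)$. The corollary applies.

(1) Let $1.7^N\le s\le1.75^N$. Truncating $g_a$ to levels at most $0.21N$ gives a state with energy at most $e^{-cN}$ and kernel norm at most $1.68^N$. By Eq. (5) and the gap bound, the normalized state $\psi(s)/|\psi(s)|$ is exponentially close to $\mathcal G$.

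Up to this time, the coordinate of $u$ along $g_b$ grows by at most $e^{s\Theta_{N/4}}\le2$. Its square is initially $\lesssim2^{-N}|u|^2$, while $|\psi|^2\ge\theta|u|^2\gtrsim2^{-N}|u|^2$. The fidelity with $g_b$ is thus $\lesssim\Theta_{N/4}$. Since $\langle g_a|g_b\rangle$ is exponentially small, the fidelity with $g_a$ is at least $1-e^{-cN}$.

For the unnormalized solution of Eq. (1), $|u|^2\gtrsim2^N$, so $dt/ds=|\psi|^2\gtrsim1$. This gives the length of the interval in $t$.

(3) Imaginary time evolution ends in the direction of $P_{\mathcal G}\psi_0$. The variance of $\langle g_a|\psi_0\rangle$ is at least $K_0(4/5)^N\gtrsim(4/5)^N$. That of $\langle g_b|\psi_0\rangle$ is at most $1.75^{-N}$. ∎

*Proof of Proposition 4.* Put $n=(1-f)N$. The level of the uniform superposition over the subcube is binomial with parameters $n$ and $1/2$. Apply Lemma 1. Each level above $N/2$ contributes at most $e^{o(N)}$ times as much as level $\lceil N/2\rceil$, so

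$$
R_*\le e^{o(N)}2^{-n}\sum_k\binom nk\binom Nk=e^{o(N)}2^{-n}\binom{N+n}n\le2^Ne^{-f^2N/4+o(N)}.
$$

By Theorem 1, the same bound holds for $R(\psi_\infty)$.

Since $h((1-m)/2)\ge(1-m^2)\log2$, every level with $1-2k/N\le0.55f$ has $\|\Theta\|/\Theta_k\ge2^Ne^{-0.21f^2N-o(N)}$. These levels carry exponentially small weight in $\psi_\infty$. The operator $\sum_iX_i$ equals $N-2k$ on level $k$. Normalizing $\psi_\infty$, which is supported on $S$, we conclude that

$$
\frac{fN}2\le\Big\langle\sum_iX_i\Big\rangle=\sum_{\sigma\sim\sigma'}\psi_\infty(\sigma)\psi_\infty(\sigma')\le\sum_{\sigma\in S}\psi_\infty(\sigma)^2\deg_S(\sigma).
$$

Here the middle sum runs over ordered pairs differing in one spin, and $\deg_S(\sigma)$ counts the neighbors of $\sigma$ in $S$. ∎
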